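# Quantifying the Ambiguity of Diploid 3D Genome Reconstruction via Random Polymer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chromosome conformation capture usually cannot tell the two copies of a chromosome apart. Belyaeva, Kubjas, Sun and Uhler modeled such unphased data as sums of squared distances. They showed that infinitely many 3D configurations fit the data, even when the distances between neighboring loci are known. In this paper, we ask how far from the truth these configurations can be. We answer this question for noiseless data when the homologs are independent $n$-step random walks, started at most $\sqrt n$ apart, with a known rotation invariant step law satisfying moment conditions. Errors are measured after aligning the midpoints of homologous loci and up to exchanging the two copies of a locus. Although the chromosomes have size of order $n^{1/2}$, the largest error of an exact solution at a typical locus has order $n^{1/6}$, and the optimal root-mean-square error has order $n^{1/10}$. Without distances between neighboring loci, the optimal error has order $n^{1/2}$ for Gaussian steps and is $O(n^{1/4})$ for every other step law in the model. The latter rate is sharp under a smoothness condition. Finally, if the step length is not constant, every feasible point of the noiseless semidefinite program of Belyaeva et al. recovers the Gram matrix with relative error $O(n^{-1/3})$ in probability. None of these results uses phased data or higher-order contacts.

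## 1. Introduction

The way chromosomes fold determines which parts of the genome can interact. Hi-C experiments probe this folding by counting contacts between pairs of loci [9], and distance-based methods such as ChromSDE [13] turn the counts into a Euclidean embedding. In a diploid organism the counts are usually *unphased*: they do not record which copy of a locus took part in a contact.

Belyaeva, Kubjas, Sun and Uhler [1] represent the two copies of locus $i$ by beads $x_i,y_i\in\mathbb R^3$ and take the measurements to be
$$D_{ij}=\|x_i-x_j\|^2+\|x_i-y_j\|^2+\|y_i-x_j\|^2+\|y_i-y_j\|^2,\qquad i\ne j.$$
They prove that these data only confine each pair $x_i,y_i$ to antipodal points of a sphere [1, Theorem 2.1]. Infinitely many solutions remain when the distances between neighboring beads are added [1, Proposition 3.2]. They therefore turn to contacts among three loci, both to obtain uniqueness and in a semidefinite program (SDP) for the reconstruction.

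Other work has changed the data or the measurement model. Cauer et al. [3] combine a Poisson likelihood with structural penalties, and Segal [11] uses imaging data to question the auxiliary assumptions of such methods. Cifuentes et al. [4] prove generic finite identifiability from partially phased data, and from unphased data on at least 12 loci when squared distances are replaced by their inverses. Dewar et al. [5] apply rigidity theory to haploid single-cell data. These identifiability results decide whether a solution set is a point, finite or infinite. To our knowledge, the size of the infinite solution set found in [1] has not been studied. Yet its size decides whether unidentifiability matters, since solutions that are all close to the truth may be good enough.

In this paper, we determine this size for ideal polymers. The homologs are independent $n$-step random walks with a rotation invariant step law, under the moment and starting conditions of section 2, and the data are noiseless. The model includes the Gaussian chain simulated in [1]. It also includes the freely jointed chain, whose neighboring beads are equally spaced, as assumed for real data in [1]. Both the chromosomes and the spheres above have size of order $n^{1/2}$.

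We show that, at any given locus, all solutions of the pairwise and neighboring constraints lie within $O(n^{1/6})$ of the truth in probability, up to exchanging the two copies. A local estimator reduces the error to $O(n^{1/10})$ (section 3, Theorem 3.1). Both exponents are optimal, and there are typically $2^{n-o(n)}$ solutions even when the first pair of beads is fixed (section 4, Theorem 4.1).

We then remove the distances between neighboring beads. The pairwise data alone still give vanishing relative error for every step law in the model except the Gaussian ones (section 5, Theorem 5.1). Finally, for nonconstant step length, we prove a recovery guarantee for the SDP of [1] with its three-way constraints omitted (section 6, Corollary 6.1).

## 2. Distance constraints along a random chromosome

Throughout, $\nu$ is a known rotation invariant law on $\mathbb R^3$ such that $\xi\sim\nu$ satisfies $\mathbb E\|\xi\|^p<\infty$ for all $p\ge-1$. The true beads are
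$$x^*_{j+1}=x^*_j+\xi_j,\qquad y^*_{j+1}=y^*_j+\eta_j,\qquad j\ge0,$$
where all $\xi_j,\eta_j$ are independent with law $\nu$. The starting points are deterministic with $0<\|x_0^*-y_0^*\|\le\sqrt n$, and loci $0,\dots,n$ are measured. The chain is *freely jointed* if $\|\xi\|$ is almost surely constant.

The letter $C$ denotes positive constants depending only on $\nu$ and, in $L^p$ bounds, on $p$. We write $\asymp$ for equality up to such constants. All estimates are for sufficiently large $n$, uniformly in the starting points. Put
$$c_i=\frac{x_i^*+y_i^*}2,\quad u_i=\frac{x_i^*-y_i^*}2,\quad r_i=\|u_i\|,\quad \theta_i=\frac{u_i}{r_i},$$
$$a_j=c_{j+1}-c_j,\quad \bar a_j=\frac{a_j}{\|a_j\|},\quad w_j=u_{j+1}-u_j.$$
The true measurements are then
$$D^*_{ij}=4\left(\|c_i-c_j\|^2+r_i^2+r_j^2\right).\tag{2.1}$$
The following is [1, Theorem 2.1] in our setting. We include a proof because a freely jointed chain is not a generic configuration.

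**Lemma 2.1.** *For $n\ge11$, the $D^*_{ij}$ almost surely determine all $r_i$, and all $c_i$ up to a common isometry.*

*Proof.* By (2.1), the data determine $\langle c_i-c_k,c_j-c_l\rangle$ for distinct $i,j,k,l$. Almost surely any four midpoints are affinely independent. Take three disjoint quadruples, and let the columns of $E_p$ be the edge vectors at one vertex of the $p$-th quadruple. The invertible matrices $E_p^TE_q$ with $p\ne q$ are known, hence so is $E_1^TE_1=(E_1^TE_2)(E_3^TE_2)^{-1}(E_3^TE_1)$. Thus all $\|c_i-c_j\|$ are determined. By (2.1), so are all $r_i^2+r_j^2$, and therefore all $r_i$. ∎

As in [1], we fix the coordinate system by taking the $c_i$ as given. Write a candidate configuration as $x_i=c_i+z_i$, $y_i=c_i-z_i$. It matches the pairwise data and the distances between neighboring beads if and only if
$$\|z_i\|=r_i,\qquad \|z_{j+1}-z_j\|=\|w_j\|,\qquad \langle z_{j+1}-z_j,a_j\rangle=\langle w_j,a_j\rangle\tag{2.2}$$
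for $0\le i\le n$ and $0\le j<n$.

The *error* $\operatorname{err}_i$ of a configuration is $\max(\|x_i-x_i^*\|,\|y_i-y_i^*\|)$, minimized over exchanging $x_i$ and $y_i$. With the pseudometric $\rho(z,u)=\min(\|z-u\|,\|z+u\|)$, we have $\operatorname{err}_i\ge\rho((x_i-y_i)/2,u_i)$, with equality if the midpoint is correct. We study the *ambiguity* of locus $i$ and the optimal root-mean-square deviation,
$$A_i=\sup\{\rho(z_i,u_i): z\text{ solves (2.2)}\},\qquad R_n=\inf\Big(\frac1{n+1}\sum_{i=0}^n\mathbb E\operatorname{err}_i^2\Big)^{1/2}.$$
The infimum is over all measurable estimators based on the $c_i$, the $r_i$ and the distances between neighboring beads.

These data determine the angles $\gamma_j=\angle(a_j,w_j)$ and $\beta_j=\angle(u_j,w_j)$, the latter because $r_{j+1}^2=r_j^2+2\langle u_j,w_j\rangle+\|w_j\|^2$. Given $c_0$ and $r_0$, the data are equivalent to
$$Y=(Y_0,\dots,Y_{n-1}),\qquad Y_j=(a_j,\|w_j\|,\beta_j,\gamma_j).$$
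Define the observable quantities
$$\mu_j=\cos\beta_j\cos\gamma_j,\qquad\lambda_j=\sin\beta_j\sin\gamma_j,\qquad I_j=[r_j(\mu_j-\lambda_j),\,r_j(\mu_j+\lambda_j)].$$
Let $\psi_j\in(-\pi,\pi]$ be the dihedral angle from $u_j$ to $a_j$ about the axis $w_j$. The spherical law of cosines gives
$$\langle\theta_j,\bar a_j\rangle=\mu_j+\lambda_j\cos\psi_j.\tag{2.3}$$

Let $\|z\|=r_j$. A *continuation* of $z$ is a point $z_{j+1}$ that satisfies the equations (2.2) for loci $j,j+1$ with $z_j=z$. We call step $j$ *open* for $z$ if $\langle z,\bar a_j\rangle$ lies in the interior of $I_j$.

**Lemma 2.2.** *If $z\in\mathbb R^N\supseteq\mathbb R^3$ has a continuation in $\mathbb R^N$, then $\langle z,\bar a_j\rangle\in I_j$. In $\mathbb R^3$, a point not parallel to $a_j$ has at most two continuations. If step $j$ is open for $z\in\mathbb R^3$, there are exactly two, $z+w_j^\pm(z)$, labeled by the sign of $\det(z,a_j,w_j^\pm(z))$. They are mirror images in the span of $z$ and $a_j$. For fixed $\|w_j\|,\beta_j,\gamma_j$, the vectors $w_j^\pm(z)$ are smooth functions of $(z/r_j,\bar a_j)$.*

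*Proof.* The increment must have length $\|w_j\|$ and make angles $\beta_j$ with $z$ and $\gamma_j$ with $a_j$. With $t=\langle z,\bar a_j\rangle/r_j$, the Gram determinant of the three corresponding unit vectors is $\lambda_j^2-(t-\mu_j)^2$, which must be nonnegative. If $|t|<1$, the two angles determine the projection of the increment to the span of $z$ and $a_j$. Its normal component has squared length $\|w_j\|^2(\lambda_j^2-(t-\mu_j)^2)/(1-t^2)$. All claims follow. ∎

Such binary branching is familiar from discretizable distance geometry [8]. Here a branch dies when it leaves the slab $\langle z,\bar a_j\rangle\in I_j$. Almost surely every step is open for the true point, and $w_j=w_j^{\sigma_j}(u_j)$ with $\sigma_j=\operatorname{sign}\det(u_j,a_j,w_j)$. Let $\mathcal F_j$ be the $\sigma$-field generated by $(\xi_l,\eta_l)_{l<j}$, or equivalently by $(Y_l,\sigma_l)_{l<j}$.

**Lemma 2.3.**

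(a) *Given $\mathcal F_j$, the direction of $w_j$, the angle $\psi_j$ and the triple $(\|a_j\|,\|w_j\|,\gamma_j)$ are independent, and the first two are uniform. The angle $\psi_j$ remains uniform given $\gamma_j$ and the whole path $(u_i)$. The sign $\sigma_j$ is uniform given $\mathcal F_j$ and $Y_j$.*

(b) *The law of $(u_j-u_0)/\sqrt j$ converges in total variation to a nondegenerate Gaussian law.*

(c) *We have $\mathbb E\lambda_j^{-1}\le C$, and $\mathbb Er_j^{-1}\le Cj^{-1/2}$ for $j\ge1$.*

(d) *For $i\le n$, we have $\|r_i\|_{L^p}\le C\sqrt n$ and $\big\|\max_{i\le j\le i+m}\|u_j-u_i\|\big\|_{L^p}\le C\sqrt m$.*

*Proof.* The pairs $(a_j,w_j)$ are i.i.d., and their law is invariant under $O(3)$. In particular, it is invariant under rotating $a_j$ about $w_j$, and under reflecting $w_j$ in a plane through $a_j$. This gives (a).

The characteristic function of $\nu$ at $s$ is $\mathbb E[\sin(\|s\|\|\xi\|)/(\|s\|\|\xi\|)]=O(1/\|s\|)$, so that of $w_j$ is square integrable. The local limit theorem [2, Theorem 19.1] states that, for centered i.i.d. vectors with nonsingular covariance and characteristic function in some $L^p$ with $p<\infty$, the densities of the normalized sums converge uniformly to the Gaussian density. Scheffé's lemma gives (b). Moreover, the density of $u_j$ is at most $Cj^{-3/2}$ for large $j$, which bounds $\mathbb Er_j^{-1}$. For the remaining $j\ge1$, use Newton's shell bound $\mathbb E\|z+\xi\|^{-1}\le\mathbb E\|\xi\|^{-1}$.

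Next, $\mathbb E(\sin\beta_j)^{-1}=\pi/2$. Since $a_j\times w_j=-\xi_j\times\eta_j/2$,
$$\frac1{\sin\gamma_j}\le\frac{\|\xi_j\|^2+\|\eta_j\|^2}{2\|\xi_j\|\|\eta_j\|\sin\angle(\xi_j,\eta_j)},$$
and the right side is integrable. This proves (c). Part (d) follows from the Doob and Marcinkiewicz–Zygmund inequalities. ∎

We will also use the elementary inequality
$$\big\|z/\|z\|-\theta_i\big\|\le2\|z-u_i\|/r_i.\tag{2.4}$$

## 3. Approximate identifiability from distances between neighboring loci

In this section we show that the solutions of (2.2) occupy only a small part of each sphere. Let $\Pi:\mathbb R^N\to\mathbb R^3$ be the orthogonal projection.

**Theorem 3.1.** *In the model of section 2, the following hold for $1\le p<\infty$ and $0\le i\le n$.*

(a) $\|A_i\|_{L^p}\le Cn^{1/6}$.

(b) $R_n\le Cn^{1/10}$.

(c) *If the chain is not freely jointed, there is a random variable $B_i$ with $\|B_i\|_{L^p}\le Cn^{1/6}$ such that $\|\Pi z_i-u_i\|\le B_i$ for every solution of (2.2) in every $\mathbb R^N$, $N\ge3$.*

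By (a) and Markov's inequality, for every $\varepsilon>0$ we have $\max_iA_i\le n^{1/6+\varepsilon}$ with probability tending to one.

The proof rests on (2.3): the true point is within $r_jt$ of the boundary of its slab with probability at least of order $\sqrt t$. Hence $m$ slabs locate it to within $r_j/m^2$. Fast rates of this kind are classical for densities with singularities [6]. Here they must be balanced against the motion of the point.

Fix a window $i\le j<i+m$ with $i+m\le n$, and define
$$\Phi(z)=\max_{i\le j<i+m}\operatorname{dist}(\langle z,\bar a_j\rangle,I_j),\qquad\omega=\max_{i\le j\le i+m}\|u_j-u_i\|.$$

**Lemma 3.2.** *There is a random variable $\delta$ with $\|\delta\|_{L^p}\le Cm^{-2}$ and the following property. If the chain is not freely jointed, then*
$$\|z-u_i\|\le C(\Phi(z)+\omega+r_i\delta)\quad\text{for all }z\in\mathbb R^3\text{ with }\|z\|\le2r_i.$$
*If it is freely jointed, the same bound holds for $\rho(z,u_i)$ whenever $\|z\|=r_i$.*

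*Proof.* Put $e=z-u_i$. If $\psi_j^2\le t\le1$, then $\max I_j-\langle u_j,\bar a_j\rangle\le r_jt$ by (2.3). Hence
$$\langle e,\bar a_j\rangle\le\Phi(z)+2\omega+r_it.\tag{3.1}$$
We choose at most six unit vectors $b$, one of which satisfies $\langle e,b\rangle\ge\|e\|/2$, and events $E_{j,b}$ that imply $\|\bar a_j-b\|\le1/5$.

Suppose first that the chain is not freely jointed. Take the six signed coordinate vectors, and let $E_{j,b}$ be the event that $\gamma_j$ and $\angle(w_j,b)$ are both less than $1/10$. It has positive probability, because $\gamma_j$ is small when $\|\xi_j\|>\|\eta_j\|$ and the angle between $\xi_j$ and $\eta_j$ is sufficiently small.

Now suppose that the chain is freely jointed. Then $\gamma_j=\pi/2$ and $\Phi$ is even, so we may assume $\langle z,u_i\rangle\ge0$. As $\|z\|=r_i$, the projection of $e$ to $\theta_i^\perp$ has length at least $\|e\|/\sqrt2$. Take the four vectors $\pm b_1,\pm b_2$, where $b_1,b_2$ is an $\mathcal F_i$-measurable orthonormal basis of $\theta_i^\perp$. Let $E_{j,b}$ be the event that $\beta_j<1/20$ and that the azimuths of $a_j$ and $b$ about $\theta_j$ differ by less than $1/20$. (At a pole, assign any azimuth.) We may assume $\omega\le r_i/40$, since otherwise the claim is trivial. On $E_{j,b}$, the latitudes of $\bar a_j$ and $b$ relative to the equator $\theta_j^\perp$ are then at most $1/20$ and $\arcsin(1/20)$ in absolute value, by (2.3) and (2.4). Thus $\|\bar a_j-b\|\le1/5$.

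In both cases, Lemma 2.3(a) and rotation invariance give
$$\mathbb P(E_{j,b},\ \psi_j^2\le t\mid\mathcal F_j)\ge\sqrt t/C.$$
Let $\delta$ be the least $t<1$ such that, for every $b$, this event occurs for some $j$ in the window. Put $\delta=1$ if there is no such $t$. Then $\mathbb P(\delta>t)\le6e^{-m\sqrt t/C}$, which gives the moment bound. If $\delta=1$, the claim is trivial. Otherwise (3.1) yields $(\frac12-\frac15)\|e\|\le\Phi(z)+2\omega+r_i\delta$. ∎

*Proof of Theorem 3.1.* Let $L=\sum_{j=i}^{i+m-1}\|w_j\|$, so that $\omega\le L$. A solution in $\mathbb R^N$ satisfies $\langle z_j,\bar a_j\rangle\in I_j$ and $\|z_j-z_i\|\le L$ throughout the window. Hence $\Phi(\Pi z_i)\le L$. Lemma 3.2 bounds the errors in (a) and (c) by $C(L+r_i\delta)$, whose $L^p$ norm is at most $C(m+\sqrt n/m^2)$. Take $m=\lceil n^{1/6}\rceil$. For $i>n-m$, use the bound at $n-m$ and add $2\sum_{j=n-m}^{n-1}\|w_j\|$.

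For (b), let $\hat u_i$ minimize $\Phi$ on the sphere of radius $r_i$, and output $c_i\pm\hat u_i$. Since $\Phi(\hat u_i)\le\Phi(u_i)\le\omega$, Lemma 3.2 gives
$$\|\rho(\hat u_i,u_i)\|_{L^2}\le C(\sqrt m+\sqrt n/m^2).$$
Take $m=\lceil n^{1/5}\rceil$. For $i>n-m$, set $\hat u_i=\hat u_{n-m}$, which adds $O(\sqrt m)$ to the error. ∎

## 4. Unidentifiability at smaller scales

We next prove that neither exponent in Theorem 3.1 can be improved.

**Theorem 4.1.** *In the model of section 2, the following hold.*

(a) *For every $\varepsilon>0$ there is $\kappa>0$ such that $\mathbb P(A_i\ge\kappa n^{1/6})\ge1-\varepsilon$ for all large $n$ and all $\varepsilon n\le i\le n$.*

(b) $R_n\ge n^{1/10}/C$.

(c) *The number $\mathcal N$ of solutions of (2.2) with $z_0=u_0$ satisfies $\mathcal N\le2^n$ almost surely and $\mathbb E\log_2\mathcal N\ge n-Cn^{4/5}$.*

The difficulty in (a) is that a false branch must pass through every later slab. Lemma 4.2 shows that the data carry little information about the signs $\sigma=(\sigma_0,\dots,\sigma_{n-1})$, which yields (b) and (c). Lemma 4.3 deduces that a branch with one wrong sign can almost always be completed. Lemma 4.4 then lets us steer a branch away from the truth and back.

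Let $\mathcal G_j$ be generated by $Y$ and $\mathcal F_j$. Write $H$ for Shannon entropy, and put $d_j=\log2-H(\sigma_j\mid\mathcal G_j)\ge0$.

**Lemma 4.2.** *We have $\sum_{j<n}d_j=n\log2-H(\sigma\mid Y)\le Cn^{4/5}$.*

*Proof.* The equality is the chain rule. For the inequality we compare the law of $Y$ with a mixture, as in the covering argument of Yang and Barron [12].

Let $g_h(t)=\pi^{-1}((1+h)^2-t^2)^{-1/2}$ be the arcsine density on $|t|<1+h$. As reference measure for $Y_j$, take the law of the scalars $(\|a_j\|,\|w_j\|,\beta_j,\gamma_j)$ times area measure for $\bar a_j$. A height function maps area on the unit sphere to $2\pi\,dt$ on $[-1,1]$. Hence, by (2.3) and Lemma 2.3(a), the density of $(Y,\sigma)$ is $2^{-n}\prod_jf_j$, where
$$f_j=\frac{g_0(T_j)}{2\pi\lambda_j},\qquad T_j=\frac{\langle\theta_j,\bar a_j\rangle-\mu_j}{\lambda_j}=\cos\psi_j.$$
By Gibbs' inequality, every subprobability density $q$ satisfies
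$$n\log2-H(\sigma\mid Y)\le\mathbb E\log\frac{\prod_jf_j}{q(Y)}.\tag{4.1}$$

Divide the steps into blocks $km\le j<(k+1)m$, where $m=\lceil n^{1/5}\rceil$. Let $U_k$ be a point of $\sqrt m\,\mathbb Z^3$ nearest to $u_{km}$. Let $N_k$ be the least positive integer with $\|u_j-U_k\|\le N_k\sqrt m$ throughout block $k$. The point $U_0$ is deterministic. The integer variables $N_k$ and $(U_{k+1}-U_k)/\sqrt m$ have bounded second moments, and hence bounded entropies. Therefore $Z=(U_k,N_k)_k$ satisfies $H(Z)\le Cn/m$.

Put $\vartheta_k=U_k/\|U_k\|$, or any fixed unit vector if $U_k=0$. For $j\ge1$ in block $k$, define
$$T_j'=\frac{\langle\vartheta_k,\bar a_j\rangle-\mu_j}{\lambda_j},\qquad h_j=\frac{2N_k\sqrt m}{r_j\lambda_j},\qquad q_j=\frac{g_{h_j}(T'_j)}{2\pi\lambda_j}.$$
Put $q_0=f_0$, which depends only on $Y_0$. For a fixed value $\zeta$ of $Z$, each $h_j$ depends only on the scalars in $Y$. Integrating over the directions $\bar a_j$ first shows that $q_\zeta=\prod_jq_j$ is a subprobability density. Using $q=\sum_\zeta\mathbb P(Z=\zeta)q_\zeta$ in (4.1) and keeping only the term $\zeta=Z$ gives
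$$n\log2-H(\sigma\mid Y)\le H(Z)+\sum_{j=1}^{n-1}\mathbb E\log\frac{g_0(T_j)}{g_{h_j}(T'_j)}.$$

By (2.4), $|T_j'-T_j|\le h_j$. Thus $|T'_j|<1+h_j$ and $T_j'^2\ge T_j^2-2h_j$, so
$$\log\frac{g_0(T_j)}{g_{h_j}(T'_j)}\le\frac12\log\Big(1+\frac{4h_j+h_j^2}{\sin^2\psi_j}\Big).$$
The angle $\psi_j$ is uniform and independent of $h_j$, by Lemma 2.3(a). The average of $\frac12\log(1+t^2/\sin^2\psi)$ over $\psi$ is $\log(t+\sqrt{1+t^2})$ for $t\ge0$. Hence the $j$-th term is at most $C\,\mathbb E\sqrt{h_j}$. Since $r_j$ and $\lambda_j$ are independent, Cauchy–Schwarz and Lemma 2.3(c) give $\mathbb E\sqrt{h_j}\le Cm^{1/4}j^{-1/4}$. The total is at most
$$C(n/m+m^{1/4}n^{3/4})\le Cn^{4/5}.\qquad∎$$

*Proof of Theorem 4.1(c).* By induction, the points reachable from $u_0$ at locus $j$ form a finite $\mathcal F_j$-measurable set, and almost surely none is parallel to $a_j$. Lemma 2.2 gives $\mathcal N\le2^n$. Distinct sign vectors that are possible given $Y$ yield distinct solutions, so $\mathbb E\log\mathcal N\ge H(\sigma\mid Y)$. ∎

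*Proof of Theorem 4.1(b).* Let $m=\lfloor\kappa n^{1/5}\rfloor$ for a small constant $\kappa$, and let $n/2\le i\le n-m$. Put
$$W=\sum_{j=i}^{i+m-1}w_j,\qquad M=\sum_{j=i}^{i+m-1}\sigma_j\,\theta_i\times\bar a_j,\qquad J_i=\sum_{j=i}^{i+m-1}d_j.$$
We show that $M$ is correlated with $W$ but cannot be predicted from $\mathcal G_i$.

Both $W$ and $M$ are sums of martingale differences for $(\mathcal F_j)$, so $\mathbb E\|W\|^2\le Cm$ and $\mathbb E\|M\|^2\le m$. Since $\sigma_j$ is the sign of $\langle\theta_j,\bar a_j\times w_j\rangle$, rotation invariance gives $\mathbb E[\sigma_j\bar a_j\times w_j\mid\mathcal F_j]=\alpha_0\theta_j$ for a constant $\alpha_0>0$. By (2.4), $\mathbb E\|\theta_j-\theta_i\|\le C\sqrt{m/n}$ in the window. Therefore
$$\mathbb E\langle W,M\rangle=\alpha_0\sum_{j=i}^{i+m-1}\mathbb E\langle\theta_i,\theta_j\rangle\ge\alpha_0m/2.$$

Let $M'=\mathbb E[M\mid\mathcal G_i]$. Let $\mathrm{KL}$ be the relative entropy of the conditional law of $(\sigma_i,\dots,\sigma_{i+m-1})$ given $\mathcal G_i$ with respect to the uniform law. Then $\mathbb E\,\mathrm{KL}=J_i$. Given $\mathcal G_i$, the vectors $\theta_i\times\bar a_j$ are fixed and have norm at most one. The Gibbs variational inequality and $\cosh t\le e^{t^2/2}$ give
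$$t\langle M',b\rangle\le\mathrm{KL}+mt^2/2$$
for all $t>0$ and unit vectors $b$. Thus $\mathbb E\|M'\|^2\le2mJ_i$. For every square integrable $\mathcal G_i$-measurable vector $V$, it follows that
$$\alpha_0m/2\le\mathbb E\langle W-V,M-M'\rangle+\mathbb E\langle W,M'\rangle\le\sqrt m\,\|W-V\|_{L^2}+Cm\sqrt{J_i}.$$
Lemma 4.2 gives $\sum_iJ_i\le C\kappa n$. For small $\kappa$, at least $n/4$ indices $i$ therefore satisfy
$$\|W-V\|_{L^2}\ge\alpha_0\sqrt m/4\quad\text{for all such }V.\tag{4.2}$$

It remains to allow for exchanging the two copies. Let $\hat u$ be a square integrable estimator of $u_{i+m}$. Change its sign, in a $\mathcal G_i$-measurable way, so that $\langle\hat u,u_i\rangle\ge0$. With $\rho=\rho(\hat u,u_{i+m})$, we claim that
$$\|\hat u-u_{i+m}\|\le7\rho+6\|W\|\mathbf 1_{\{\|W\|>r_i/2\}}.$$
Only the case $\rho=\|\hat u+u_{i+m}\|$ needs proof. Then $\rho\ge r_i-\|W\|$ and $\|\hat u-u_{i+m}\|\le\rho+2r_i+2\|W\|$, which imply the claim. The last term in the claim has second moment at most $C\,\mathbb E\|W\|^3\,\mathbb Er_i^{-1}=o(m)$. Taking $V=\hat u-u_i$ in (4.2) gives $\mathbb E\rho^2\ge m/C$ for at least $n/4$ loci. ∎

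We turn to part (a). Choosing the wrong sign at step $j$ displaces $u_{j+1}$ by $v_j=w_j^{-\sigma_j}(u_j)-w_j$. By Lemma 2.2 and its proof, $v_j\perp u_j$ and
$$\|v_j\|=\frac{2\|w_j\|\lambda_j|\sin\psi_j|}{\sqrt{1-(\mu_j+\lambda_j\cos\psi_j)^2}}.\tag{4.3}$$
Almost surely $\beta_j\ne\gamma_j$. In that case (4.3) is a positive analytic function of $\psi_j$ on $(-\pi,0)$ and on $(0,\pi)$, and it tends to zero as $\psi_j\to0$.

Suppose that the true half-difference at some locus is $u$, and that $\|z\|=\|u\|=r$ and $\|z-u\|=s$. Let $F(r,s)$ be the probability that $z$ admits no sequence of $n$ successive continuations. By rotation invariance, this depends only on $r$, $s$ and $n$.

**Lemma 4.3.** *For every $\varepsilon>0$, we have $\mathbb EF(r_{j+1},\|v_j\|)\to0$ uniformly in $\varepsilon n\le j\le2n$.*

*Proof.* Apply Lemma 4.2 to the chain with $4n$ steps, and let $j<3n$. The event that both continuations of $u_j$ extend to locus $4n$ is $\mathcal G_j$-measurable. The true continuation always extends, so outside this event $\mathcal G_j$ determines $\sigma_j$. Its complement therefore has probability at most $d_j/\log2$. By the Markov property, $\mathbb EF(r_{j+1},\|v_j\|)\le d_j/\log2$.

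The left side equals $\mathbb E\chi(u_j)$ for a function $\chi:\mathbb R^3\to[0,1]$ that does not depend on $j$. For each $j\in[\varepsilon n,2n]$, Lemma 4.2 provides $j'\in[j,j+n^{9/10}]$ with $\mathbb E\chi(u_{j'})\le Cn^{-1/10}$. By Lemma 2.3(b), the total variation distance between the laws of $u_j$ and $u_{j'}$ tends to zero uniformly. ∎

For the next lemma, let $z$ be $\mathcal F_j$-measurable with $\|z\|=r_j$. Put $e=z-u_j$, $s=\|e\|$ and $\Delta=s/r_j$. If step $j$ is open for $z$, its two continuations lie at distances
$$s'=\|e+w_j^{\sigma_j}(z)-w_j\|,\qquad s''=\|e+w_j^{-\sigma_j}(z)-w_j\|$$
from $u_{j+1}$. Otherwise put $s'=s''=s$.

**Lemma 4.4.** *Suppose $\Delta\le1$. Conditionally on $\mathcal F_j$, the following hold.*

(a) *Step $j$ fails to be open for $z$ with probability at most $C\sqrt\Delta$.*

(b) *There are constants $\alpha>0$ and, for each $\tau>0$, $\alpha_\tau>0$ such that*
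$$\mathbb E\max(s',s'')\ge s+\alpha-o(1),\qquad\mathbb E\min(s',s'')\le s-\alpha_\tau\mathbf 1_{\{s>\tau\}}+o(1).$$
*Here $o(1)$ depends only on $\Delta$ and tends to zero with it.*

(c) *The total variation distance between the laws of $(r_{j+1},s'')$ and $(r_{j+1},\|v_j\|)$ tends to zero as $s\to0$, uniformly in $r_j\ge1$.*

*Proof.* (a) By (2.3), failure implies $\lambda_j(1-|\cos\psi_j|)\le\Delta$. Given $\lambda_j$, this has probability at most $C\sqrt{\Delta/\lambda_j}$. Now apply Lemma 2.3(c).

(b) The sum $|s'-s|+\big|s''-\|e+v_j\|\big|$ is at most $\sum_\pm\|w_j^\pm(z)-w_j^\pm(u_j)\|$ if the step is open, and at most $2\|w_j\|$ otherwise. The law of this bound depends only on $\Delta$. The bound is at most $4\|w_j\|$, and it tends to zero almost surely as $z/r_j\to\theta_j$. By dominated convergence, it suffices to treat $s$ and $\|e+v_j\|$ in place of $s'$ and $s''$.

The direction of $v_j$ is uniform in $\theta_j^\perp$ and independent of its length. The case $s=0$ is immediate. Otherwise $\langle e,\theta_j\rangle=-s\Delta/2$, so $e$ makes an angle of at most $\pi/6$ with $\theta_j^\perp$. Hence each of the events $\pm\langle v_j,e\rangle\ge s\|v_j\|/2$ has probability at least $1/4$. On the first, $\|e+v_j\|\ge s+\|v_j\|/2$. On the second, $\|e+v_j\|\le s-\|v_j\|/4$ provided that $\|v_j\|\le s/2$. We may thus take
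$$\alpha=\tfrac18\mathbb E\|v_j\|,\qquad\alpha_\tau=\tfrac1{16}\mathbb E\big[\|v_j\|\mathbf 1_{\{\|v_j\|\le\tau/2\}}\big].$$
Both are positive by (4.3).

(c) Fix $\theta_j$ by a rotation, and consider any sequence with $r_j\ge1$ and $e\to0$. Condition further on $w_j$, $\|a_j\|$ and $\gamma_j$. This fixes $r_{j+1}$ and leaves only $\psi_j$ random. By Lemma 2.2, $s''$ converges to $\|v_j\|$ in $C^1$, as a function of $\psi_j$, on compact subsets of $\{\sin\psi_j\ne0\}$.

The limit (4.3) is analytic and nonconstant on each of the two intervals. After discarding a set of arbitrarily small measure, we are therefore left with finitely many closed intervals on which its derivative does not vanish. On each of them, the change of variables formula shows that the image densities converge in $L^1$. Dominated convergence removes the additional conditioning. ∎

*Proof of Theorem 4.1(a).* We choose constants in the following order.

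1. By Lemma 2.3(c), choose $\kappa_0>0$ with $\mathbb P(r_j<2\kappa_0\sqrt n)\le\varepsilon$ for all $j\ge\varepsilon n/2$.
2. Choose $\tau\in(0,1]$ such that the probability in Lemma 4.4(a) and the distance in Lemma 4.4(c) sum to at most $\varepsilon$ whenever $s\le\tau$ and $r_j\ge1$.
3. Choose an integer $K>4\mathbb E\|w_0\|/(\varepsilon\alpha_\tau)$, and put $\Lambda=4(K+1)\mathbb E\|w_0\|$.
4. Put $m=\lfloor\kappa_1n^{1/6}\rfloor$, where $\kappa_1>0$ is specified below.

Set $z_j=u_j$ for $j\le i-m$, and write $s_j=\|z_j-u_j\|$. For $j\ge i-m$, say that the construction *runs* at $j$ if $z_j$ is defined, $r_j\ge\kappa_0\sqrt n$ and $s_j\le\Lambda m$. Suppose that it runs at $j$ and that step $j$ is open for $z_j$. If $j<i$, let $z_{j+1}$ be the continuation farther from $u_{j+1}$. If $i\le j<i+Km$, take the nearer one. In all other cases, stop and keep $s_j$ constant from then on. In every case $|s_{j+1}-s_j|\le2\|w_j\|$. While the construction runs, $\Delta\le\Lambda m/(\kappa_0\sqrt n)\to0$.

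*The branch survives.* By the law of large numbers, $2\sum_{j=i-m}^{i+Km-1}\|w_j\|\le\Lambda m$ with probability tending to one. If also $r_{i-m}\ge2\kappa_0\sqrt n$, the bounds on $r_j$ and $s_j$ hold throughout. By Lemma 4.4(a), the probability of meeting a step that is not open while running is at most
$$C(K+1)m\Big(\frac{\Lambda m}{\kappa_0\sqrt n}\Big)^{1/2}\le C(K+1)(\Lambda/\kappa_0)^{1/2}\kappa_1^{3/2}.$$
Choose $\kappa_1$ to make this at most $\varepsilon$. The construction then runs up to $i+Km$ with probability at least $1-2\varepsilon-o(1)$.

*The branch moves away.* While it runs and $j<i$, Lemma 4.4(b) shows that $s_j$ has drift at least $\alpha/2$. The martingale part of $s_i$ has variance $O(m)$. By Chebyshev's inequality, the probability that the construction runs at $i$ with $s_i<\alpha m/4$ tends to zero.

*The branch returns.* Summing the second inequality of Lemma 4.4(b) gives
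$$0\le\mathbb Es_{i+Km}\le2m\,\mathbb E\|w_0\|-\alpha_\tau\sum_{j=i}^{i+Km-1}\mathbb P(\text{runs at }j,\ s_j>\tau)+o(m).$$
By the choice of $K$, there is a deterministic $J\in[i,i+Km)$ with $\mathbb P(\text{runs at }J,\ s_J>\tau)\le\varepsilon$.

*The branch can be completed.* If the construction runs at $J$ and $s_J\le\tau$, discard the later points and take the continuation of $z_J$ with sign $-\sigma_J$. By the Markov property and the choice of $\tau$, the probability that this step is not open, or that the resulting point admits no $n$ further continuations, is at most
$$\varepsilon+\mathbb EF(r_{J+1},\|v_J\|)=\varepsilon+o(1),$$
where we used Lemma 4.3.

Altogether, with probability at least $1-4\varepsilon-o(1)$, there is a solution on loci $0,\dots,J+n+1$ with $\alpha m/4\le\|z_i-u_i\|\le\Lambda m<r_i$. Its restriction solves (2.2), and $\rho(z_i,u_i)=\|z_i-u_i\|$. Replacing $\varepsilon$ by $\varepsilon/5$ finishes the proof. ∎

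## 5. Approximate identifiability from pairwise distance constraints alone

Individual distances between neighboring beads may not be available. Let $R_n^{\mathrm{pair}}$ be defined like $R_n$, but for estimators that use only the $c_i$ and $r_i$. Every point of each sphere is now consistent with the data. Nevertheless, the true point can be located statistically unless the steps are Gaussian.

**Theorem 5.1.** *In the model of section 2, the following hold.*

(a) *If $\nu$ is Gaussian, then $R_n^{\mathrm{pair}}\asymp n^{1/2}$.*

(b) *If $\nu$ is not Gaussian, then $R_n^{\mathrm{pair}}\le Cn^{1/4}$.*

(c) *If $\nu$ has a positive $C^1$ density $f$ with $\mathbb E[(1+\|\xi\|^2)\|\nabla\log f(\xi)\|^2]<\infty$, then $R_n^{\mathrm{pair}}\ge n^{1/4}/C$.*

(d) *If the chain is freely jointed, then $R_n^{\mathrm{pair}}\asymp n^{1/10}$.*

The exception reflects the Kac–Bernstein theorem [7], by which $\xi+\eta$ and $\xi-\eta$ are independent only in the Gaussian case. The next lemma shows that in all other cases their dependence reveals a direction.

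**Lemma 5.2.** *If $\nu$ is not Gaussian, there are $t>0$ and real numbers $\ell_0,\ell_1$ with $\ell_1\ne0$ such that every unit vector $\theta$ satisfies*
$$\mathbb E\big[a_0a_0^T\cos(2t\langle\theta,w_0\rangle)\big]=\ell_0\,\mathrm{Id}+\ell_1\theta\theta^T.$$

*Proof.* Write the characteristic function of $\nu$ as $\Psi(\|s\|^2)$, where $\Psi$ is real, smooth on $(0,\infty)$ and continuous at $0$. Then
$$\mathbb E\cos(2\langle s,a_0\rangle+2t\langle\theta,w_0\rangle)=\Psi(\|s+t\theta\|^2)\,\Psi(\|s-t\theta\|^2).$$
Comparing the terms of order two in $s$ gives the identity, with
$$\ell_0=-(\Psi\Psi')(t^2),\qquad\ell_1=-2t^2(\Psi\Psi''-\Psi'^2)(t^2).$$
If $\ell_1=0$ for all $t$, then $\log\Psi$ is linear up to the first zero of $\Psi$. Hence there is no zero, and $\nu$ is Gaussian. ∎

*Proof of Theorem 5.1.* (a) The estimator $\hat u_i=0$ gives the upper bound. For Gaussian steps the paths $(c_i)$ and $(u_i)$ are independent. Let $k=\lfloor n/2\rfloor$, and let $O$ be the rotation by $\pi/2$ about $u_k$. Replacing $u_i$ by $Ou_i$ for all $i\ge k$ preserves the joint law and the data. Thus every estimator satisfies
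$$4\,\mathbb E\rho(\hat u_i,u_i)^2\ge\mathbb E\rho(u_i,Ou_i)^2\ge2\,\mathbb E\|\theta_k\times u_i\|^2=\tfrac43(i-k)\,\mathbb E\|w_0\|^2.$$
Summing over $i\ge k$ gives the lower bound.

(b) Take $t,\ell_0,\ell_1$ from Lemma 5.2, and let $m=\lceil\sqrt n\rceil$. For $i\le n-m$, form
$$\Gamma_i=\frac1m\sum_{j=i}^{i+m-1}a_ja_j^T\cos\big(2t(r_{j+1}-r_j)\big)-\ell_0\,\mathrm{Id}.$$
Integrating the gradient of the norm from $u_j$ to $u_{j+1}$ and using (2.4) gives
$$|r_{j+1}-r_j-\langle\theta_i,w_j\rangle|\le2\omega\|w_j\|/r_i,$$
with $\omega$ as in section 3. If $r_{j+1}-r_j$ is replaced by $\langle\theta_i,w_j\rangle$, the summands of $\Gamma_i$ become i.i.d. given $\mathcal F_i$, with bounded variance and with the mean in Lemma 5.2. Consequently,
$$\big\|\,r_i\|\Gamma_i-\ell_1\theta_i\theta_i^T\|_F\big\|_{L^2}\le C\big(\sqrt{n/m}+\sqrt m\big)\le Cn^{1/4}.$$
Let the unit vector $\hat\theta_i$ minimize $\|\Gamma_i-\ell_1\theta\theta^T\|_F$. Then
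$$\rho(\hat\theta_i,\theta_i)\le\|\hat\theta_i\hat\theta_i^T-\theta_i\theta_i^T\|_F\le\frac2{|\ell_1|}\|\Gamma_i-\ell_1\theta_i\theta_i^T\|_F.$$
So $\hat u_i=r_i\hat\theta_i$ has the required error. For $i>n-m$, use $\hat u_{n-m}$.

(c) We use a slowly varying rotation, as in Mermin–Wagner type arguments [10]. Fix $i\ge n/2$ and a unit vector $b$. Put $m=\lceil\sqrt n\rceil$ and $\phi_j=\max(0,1-|j-i|/m)$, so that $\phi_0=0$. Let $\mathcal T_t$ rotate each $u_j$ about $b$ by the angle $t\phi_j$ and fix all $c_j$. This flow preserves the data and Lebesgue measure on the coordinates $(c_j,u_j)_{1\le j\le n}$.

Let $p$ be the joint density of these coordinates, and put $G_j=\nabla\log f(\xi_j)-\nabla\log f(\eta_j)$. The derivative of $\log p$ along the flow is
$$S=\sum_{j<n}\Big((\phi_{j+1}-\phi_j)\langle G_j,b\times u_j\rangle+\phi_{j+1}\langle b,w_j\times G_j\rangle\Big).$$
The vectors $G_j$ and $w_j\times G_j$ are square integrable and independent of $\mathcal F_j$. They have mean zero by rotation invariance. Hence $\mathbb ES^2\le C(n/m+m)\le C\sqrt n$. Integrating along the flow gives
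$$\int|p\circ\mathcal T_t-p|\le t\,\mathbb E|S|\le1/4$$
for $t=\kappa n^{-1/4}$ with a small constant $\kappa$.

We have $\rho(u_i,u_i\circ\mathcal T_t)\ge2\sin(t/2)\|b\times u_i\|$. By Lemma 2.3(b), this is at least $2\kappa'n^{1/4}$ with probability at least $3/4$, for a constant $\kappa'>0$. For any estimator, let $E$ be the event $\rho(\hat u_i,u_i)<\kappa'n^{1/4}$. The triangle inequality gives $\mathbb P(E\cap\mathcal T_t^{-1}E)\le1/4$, whereas $\mathbb P(\mathcal T_t^{-1}E)\ge\mathbb P(E)-1/4$. Hence $\mathbb P(E)\le3/4$ for every $i\ge n/2$, which proves (c).

(d) Here $\nu$ determines the distances between neighboring beads. Thus $R_n^{\mathrm{pair}}=R_n$, and Theorems 3.1 and 4.1 apply. ∎

## 6. Algorithms and the semidefinite relaxation

Once the $c_i$ and $r_i$ have been computed as in Lemma 2.1, both of our estimators are local. The one in Theorem 5.1(b) requires an extreme eigenvector of a $3\times3$ matrix at each locus. If the chain is not freely jointed, Lemma 3.2 allows the sphere in the proof of Theorem 3.1(b) to be replaced by the cube $[-r_i,r_i]^3$. The optimal rate $n^{1/10}$ is then attained by one linear program per locus, with four variables and $O(n^{1/5})$ constraints.

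Theorem 3.1 also applies to the noiseless SDP of [1, section 5], even with its three-way constraints deleted. Call a positive semidefinite matrix $G$ *feasible* if it is the Gram matrix of $2(n+1)$ points with centroid zero that reproduce the $D_{ij}^*$, the distances between homologous beads and the distances between neighboring beads. No rank condition is imposed. Let $G^*$ be the Gram matrix of the centered true configuration, and let $\|\cdot\|_*$ be the nuclear norm.

**Corollary 6.1.** *In the model of section 2, if the chain is not freely jointed, then*
$$\sup_{G\text{ feasible}}\frac{\|G-G^*\|_*}{\|G^*\|_*}=O_{\mathbb P}(n^{-1/3}).$$

*Proof.* Center the true configuration, and realize $G$ by points in $\mathbb R^N$. Identity (2.1) holds in every dimension, so after an orthogonal transformation the midpoints of these points are the $c_i$. Their half-differences then solve (2.2). In particular,
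$$\operatorname{tr}G=2\sum_i(\|c_i\|^2+r_i^2)=\operatorname{tr}G^*.$$
Write $G=XX^T+QQ^T$, where $X$ contains the first three coordinates, and write $G^*=X^*X^{*T}$. The trace identity gives $\|Q\|_F^2=\|X^*\|_F^2-\|X\|_F^2$. Thus both $\|QQ^T\|_*$ and $\|XX^T-G^*\|_*$ are at most $2\|X^*\|_F\|X-X^*\|_F$. By Theorem 3.1(c),
$$\frac{\|G-G^*\|_*}{\|G^*\|_*}\le\frac{4\|X-X^*\|_F}{\|X^*\|_F}\le4\Big(\frac{\sum_iB_i^2}{\sum_ir_i^2}\Big)^{1/2}.$$
Here $\mathbb E\sum_iB_i^2\le Cn^{4/3}$. By Jensen's inequality and Lemma 2.3(c),
$$\Big(\frac1n\sum_{i=1}^nr_i^2\Big)^{-1/2}\le\frac1n\sum_{i=1}^nr_i^{-1}=O_{\mathbb P}(n^{-1/2}).$$
Combining these bounds proves the claim. ∎

The proof shows that the trace, which is the objective of the SDP, is constant on the feasible set. The guarantee comes entirely from the constraints.

## 7. Discussion

We measured the ambiguity left by noiseless unphased distance data for ideal polymers. Pairwise and neighboring constraints admit infinitely many solutions, and typically $2^{n-o(n)}$ even after one end is fixed. Nevertheless, they confine a typical locus to a scale of $n^{1/6}$, which is the cube root of the distance between its two copies in units of the step length. The best estimator reaches $n^{1/10}$, the fifth root of that distance. In this model, higher-order contacts are therefore not needed to recover the large-scale shapes of the homologs. The upper bounds apply separately to each pair of chromosomes in a genome, since the pairwise data place all midpoints in one coordinate system.

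Theorem 5.1 also bears on the design of simulations. The Gaussian chain is a common test case, but it is the only chain in our model for which pairwise data alone cannot give vanishing relative error. Polymer models with the same scaling limit can thus behave very differently in reconstruction.

Our results assume exact sums of squared distances and independent steps. The exponents $1/6$ and $1/10$ rely on the sharp boundaries of the slabs, and we expect measurement noise to change them. It would be interesting to determine the rates under noise, and for chains with excluded volume, loops or confinement to the nucleus.
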